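# Smooth filters, convergent Volterra series, and exponential memory in analytic reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time reservoir system with a finite-dimensional state, real analytic reservoir and readout maps, and the echo state property, whose states are uniformly bounded on uniformly bounded inputs. We prove that three properties of its filter are equivalent: it is infinitely differentiable in the supremum norm, it has an absolutely convergent Volterra series around every bounded input, and its memory fades exponentially. No contractivity, invertibility, controllability, or observability is assumed. In particular, either the gradients of the output with respect to past inputs decay exponentially, or the derivatives of some finite order are unbounded. We also prove that an analytic fading memory filter has exponential memory as soon as it has a differentiable finite-dimensional realization, bounded or not. One-neuron examples show that the equivalence fails for every finite order of differentiability, and for reservoir maps that are smooth but not analytic.

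## 1. Introduction

**Context and preliminary discussion.** A reservoir system is a state-space transformation

$$x_t=F(x_{t-1},z_t),\qquad y_t=h(x_t),\qquad t\in\mathbb Z_-, \tag{1.1}$$

with reservoir map $F:\mathbb R^N\times\mathbb R^n\to\mathbb R^N$ and readout $h:\mathbb R^N\to\mathbb R$. Vector readouts can be treated one component at a time. We say that $F$ has the ***bounded echo state property*** (bounded ESP) if each bounded input has exactly one bounded state solution, and uniformly bounded inputs have uniformly bounded solutions. For an echo state network with a bounded activation this is the usual ESP. The system then defines a functional $H(z)=y_0$ and a filter $U(z)=y$.

Grigoryeva and Ortega [7] asked when the regularity of $F$ and $h$ passes to $U$, what differentiability says about the speed at which inputs are forgotten, and when $U$ is the sum of a Volterra series. Their sufficient conditions require the Jacobian $D_xF$ to be a contraction. Such conditions cannot be necessary, since the state may have slow components that the input does not excite or the readout does not see. For nonlinear maps that are not invertible, these components need not split off smoothly.

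We show that for analytic systems, and for infinite differentiability in the supremum norm, the three questions have a common answer that involves only inputs and outputs.

**Important existing results.** The model for our theorem is linear. A finite-dimensional linear system that maps bounded inputs to bounded outputs has an exponentially decaying impulse response, and conversely [16]. Petreczky, Ortega, Rossmannek, and Daróczy [14] recently proved that stable realizability and forgetting are equivalent for state-affine, parameter-varying, and switched systems. In all of these the state enters affinely.

For systems that are nonlinear in the state, convergence of Volterra series on infinite time intervals is classically derived from a stable linearization [5, 9], as it is in [7, Section 5.4]. The expansion in [7, Theorem 6.1] also requires summable inputs. Some restriction is needed for general analytic filters, because a bounded polynomial on a sequence space need not have absolutely summable coefficients [3].

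In the opposite direction, input/output stability yields internal stability under reachability and observability hypotheses [10], and fading memory is related to incremental stability in [1]. Exponential loss of memory in recurrent networks was derived by Bengio, Simard, and Frasconi [2] from contraction near an attractor. Wang, Li, and Li [17] derived it, for step inputs, from stability under perturbations of the weights.

**Main contributions of the paper.** Let $K_M$ be the set of inputs bounded by $M$. A *coordinate* $i$ is a scalar entry of some $z_{-k}$, and $k$ is its *lag*. If $F$ and $h$ are analytic, then $H$ is analytic in any finite set of coordinates. Hence the ***Volterra kernels***

$$g_j(z;i_1,\dots,i_j)=\tfrac1{j!}\,\partial_{i_1}\cdots\partial_{i_j}H(z)$$

exist whether or not $U$ is differentiable. We say that $H$ has ***exponential memory*** if for each $M$ there are $C>0$ and $\lambda\in(0,1)$ such that

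$$\eta_M(m):=\sup\{|H(z)-H(z')| : z,z'\in K_M\text{ have the same last }m\text{ entries}\}\le C\lambda^m .$$

**Theorem 1.1 (Characterization of smooth reservoir filters).** *Let $F$ and $h$ be real analytic and let $F$ have the bounded ESP. The following are equivalent.*

**(i)** *$H$ has exponential memory.*

**(ii)** *For each $M$ there are $\rho,C_0>0$ such that, for all $z\in K_M$,*

$$\sum_{j\ge1}\rho^j\sum_{i_1,\dots,i_j}|g_j(z;i_1,\dots,i_j)|\le C_0, \tag{1.2}$$

*and, for every sequence $v$ with $\|v\|_\infty<\rho$,*

$$H(z+v)=H(z)+\sum_{j\ge1}\ \sum_{i_1,\dots,i_j}g_j(z;i_1,\dots,i_j)\,v_{i_1}\cdots v_{i_j}. \tag{1.3}$$

**(iii)** *$U:\ell^\infty_-(\mathbb R^n)\to\ell^\infty_-(\mathbb R)$ is analytic.*

**(iv)** *$U:\ell^\infty_-(\mathbb R^n)\to\ell^\infty_-(\mathbb R)$ is of class $C^\infty$.*

**(v)** *For each $j$ and $M$, the kernel $g_j(z;i_1,\dots,i_j)$ is bounded, uniformly in $z\in K_M$ and in $i_1,\dots,i_j$.*

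Condition (v) asks only that the derivatives of each order do not explode. It contains no decay in the lags and no control on the growth in $j$, and the theorem supplies both. Thus a system in this class whose memory is longer than exponential has exploding derivatives of some finite order.

Two of the implications hold more generally. The step from (v) to (i) needs only bounded states and fading memory of the output (Theorem 4.1). The step from (iii) to (i) holds for every fading memory filter with a differentiable finite-dimensional realization (Theorem 4.3).

The proofs start from a known fact of realization theory [12, 15]: the Jacobian of future outputs with respect to past inputs has rank at most $N$. This expresses the sensitivity to a remote input through sensitivities to more recent ones, at the price of dividing by a determinant. The determinant can vanish along an entire trajectory, and most of the work goes into this division.

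**Organization of the paper.**

- Section 2 fixes notation and collects preliminary estimates.
- Section 3 derives the determinant identity.
- Section 4 shows that smoothness forces exponential memory.
- Section 5 proves the converse and completes the proof of Theorem 1.1.
- Section 6 gives a spectral criterion for state filters and the examples.

The more technical proofs are in the appendices.

## 2. Inputs, filters, and realizations

All finite-dimensional spaces and sequence spaces carry the maximum or supremum norm. Put $B_M=[-M,M]^n$, so that $K_M=B_M^{\mathbb Z_-}$. We give $K_M$ the product topology, in which it is compact.

A *word* is a finite sequence $w=(w_1,\dots,w_m)$ in $\mathbb R^n$, possibly empty, with length $|w|=m$. It is an *$M$-word* if its letters lie in $B_M$. Juxtaposition denotes concatenation, so $pw$ is the past $p\in\ell^\infty_-(\mathbb R^n)$ followed by $w$. If $i$ is a coordinate, $i+k$ is the same channel $k$ steps earlier.

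A functional $H:\ell^\infty_-(\mathbb R^n)\to\mathbb R$ determines the filter $U(z)_{-t}=H(T_tz)$, where $T_t$ deletes the last $t$ entries. It has the ***fading memory property*** (FMP) if it is continuous on every $K_M$ [4, 7]. In that case $\eta_M(m)\to0$. If, in addition,

$$|\partial_iH(z)|\le C\lambda^{\operatorname{lag}(i)}\qquad(z\in K_M), \tag{2.1}$$

then changing one coordinate at a time and passing to the limit gives

$$|H(z)-H(z')|\le nC\sum_{k\ge0}\lambda^k\|z_{-k}-z'_{-k}\|\qquad(z,z'\in K_M).$$

So (2.1), with some $\lambda<1$ for each $M$, implies exponential memory.

Let $F_w(x)$ be the state reached from $x$ under the word $w$, and let $h_w=h\circ F_w$. A ***realization*** of $H$ consists of $F$, $h$, and a map $X:\ell^\infty_-(\mathbb R^n)\to\mathbb R^N$ with

$$X(pw)=F_w(X(p)),\qquad H=h\circ X .$$

We call it *differentiable* or *analytic* if $F$ and $h$ are. We call it *bounded* if $R_M:=\overline{X(K_M)}$ is compact for every $M$. No regularity of $X$ and no uniqueness of solutions is required. The bounded ESP provides a bounded realization, with $X(z)=x_0$.

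**Lemma 2.1 (Consequences of the ESP).** *Let $F$ be analytic with the bounded ESP, and fix $M$.*

**(i)** *$X$ is continuous on $K_M$.*

**(ii)** *The numbers $\gamma_m=\max\{\|DF_w(x)\|:x\in R_M,\ w\in B_M^m\}$ satisfy $\lim\gamma_m^{1/m}\le1$.*

**(iii)** *Let $\epsilon>0$ and let $k$ be large. For all $x\in R_M$ and $w\in B_M^k$, the map $\alpha\mapsto F_{w+\alpha}(x)$ extends holomorphically to $\|\alpha\|<e^{-\epsilon k}$. All the intermediate states stay within $e^{-\epsilon k/2}$ of the unperturbed ones.*

Part (i) is well known [11, 13]. Part (ii) is a form of the principle that linear instability implies nonlinear instability. The proofs are in Appendix 7.1.

**Lemma 2.2 (Uniform bounds from time invariance).** *Let $H$ have the FMP.*

**(i)** *If $U$ is of class $C^\infty$, then condition (v) of Theorem 1.1 holds.*

**(ii)** *If $U$ is analytic, then for each $M$ there are $\tau,C>0$ with the following property. The Taylor series of $H$ at any $z\in K_M$ converges for all finitely supported complex $v$ with $\|v\|<\tau$. Its sum is bounded by $C$, and equals $H(z+v)$ when $v$ is real.*

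**Proof.** Choose $q\in K_M$ with $\{T_tq:t\ge0\}$ dense in $K_M$. Suppose that $\|D^jU\|\le C_j$ on the ball of radius $\delta$ around $q$. Let $v^1,\dots,v^j$ be finitely supported, with $\sum\|v^l\|<\delta$.

The mixed difference of $H$ at $T_tq$ with these increments is a component of a mixed difference of $U$ at $q$. It is therefore at most $C_j\prod\|v^l\|$. By the FMP, the same bound holds at every $z\in K_M$. Letting the increments tend to zero gives

$$|D^jH(z)(v^1,\dots,v^j)|\le C_j\prod_l\|v^l\|,$$

which proves (i).

If $U$ is analytic, one $\delta$ serves for all $j$, with $C_j=Cj!\,\rho^{-j}$ for some $\rho>0$. Complexification costs a factor $2^j$, so we may take $\tau=\rho/4$. The last assertion follows from the identity theorem. ∎

**Lemma 2.3 (Propagation of smallness).** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $f$ be holomorphic on $\{\|v\|<\tau\}\subset\mathbb C^J$, with $|f|\le C$ everywhere and $|f|\le C\eta$ at real points, where $\eta\le1$. Then $|f|\le C\eta^\theta$ on $\{\|v\|\le\tau/4\}$.*

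**Proof.** Apply the two-constants theorem to $\zeta\mapsto f(\operatorname{Re}v+\zeta\operatorname{Im}v)$ on the upper half of the disc $|\zeta|<3$. The exponent $\theta$ is the harmonic measure of the diameter at $\zeta=\sqrt{-1}$. ∎

## 3. The Hankel identity for finite-dimensional realizations

The ***Jacobian Hankel matrix*** of $H$ at a past $p$ has rows indexed by words and columns indexed by the coordinates of $p$:

$$\mathcal H(p)[w,i]=\frac{\partial}{\partial p_i}H(pw).$$

For a linear filter, its distinct rows are those of the usual Hankel matrix. For a differentiable realization, the chain rule gives

$$\mathcal H(p)[w,i]=Dh_w(X(p))\,\partial_iX(p). \tag{3.1}$$

Here $\partial_iX$ exists because $X(p'u)=F_u(X(p'))$. Hence $\mathcal H(p)$ has rank at most $N$.

Suppose that $H$ has the FMP, and let $d$ be the maximal rank over all bounded pasts. If $d=0$ then $H$ is constant and our statements are trivial, so assume $d\ge1$. Choose a past $p^*$, words $W=(w^1,\dots,w^d)$, and a set $I$ of $d$ coordinates such that

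$$\Delta(p):=\det\mathcal H(p)[W,I]$$

is nonzero at $p^*$. Every minor of order $d+1$ vanishes. Expanding the one obtained by adding a row $w$ and a column $i$ gives the ***Hankel identity***

$$\Delta(p)\,\mathcal H(p)[w,i]=\mathcal H(p)[w,I]\;\operatorname{adj}\big(\mathcal H(p)[W,I]\big)\;\mathcal H(p)[W,i]. \tag{3.2}$$

It is enough to prove our results for large $M$. From now on, $p^*\in K_M$ and the words in $W$ are $M$-words.

**Lemma 3.1 (A word that restores the rank).** *Let $H$ have the FMP and a differentiable realization. Assume that the realization is bounded and analytic, or that $U$ is analytic. Then there are an integer $L$ exceeding the lags in $I$, a word $u^*\in B_M^L$, and $c>0$ such that $|\Delta(pu^*)|\ge c$ for all $p\in K_M$.*

**Proof.** For $i\in I$ and $w\in W$, the second derivative of $H(pw)$ in $p_i$ is bounded on $K_{M+1}$. In the first case this follows from compactness of $R_{M+1}$, and in the second from Lemma 2.2. Each entry of $\mathcal H(p)[W,I]$ is thus a uniform limit on $K_M$ of difference quotients, which are continuous by the FMP. So $\Delta$ is continuous on $K_M$. Take for $u^*$ a sufficiently long final segment of $p^*$. ∎

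For a bounded analytic realization and $|u|=L$, define the analytic maps

$$G(x,u)=\big(h_{uw^1}(x),\dots,h_{uw^d}(x)\big),\qquad \Delta(x,u)=\det\partial_IG(x,u).$$

Here $\partial_I$ differentiates in the coordinates of $u$ that belong to $I$. Then $\Delta(pu)=\Delta(X(p),u)$. The bound in Lemma 3.1 passes to the closure $R_M$, so

$$\Delta(x,\cdot)\not\equiv0\qquad\text{for every }x\in R_M. \tag{3.3}$$

## 4. Smooth reservoir filters have exponential memory

### 4.1 Analytic reservoirs with bounded Volterra kernels

**Theorem 4.1 (Bounded kernels imply exponential memory).** *Let $H$ have the FMP and a bounded analytic realization. If the Volterra kernels of each order are bounded on each $K_M$, then for each $M$ the estimate (2.1) holds with some $\lambda<1$. In particular, $H$ has exponential memory.*

We shall measure a perturbation of the state by its effect on finitely many future outputs. This gives only a seminorm, whose kernel can change with the base point. The next lemma, proved in Appendix 7.2, shows that it still controls every finite horizon.

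**Lemma 4.2.** *Let $F$ and $h$ be analytic, let $M>0$, and let $R\subset\mathbb R^N$ be compact. There are an integer $m_0$ and constants $C_{m,j}$ such that, for all $m,j\ge0$, $x\in R$, and $v\in\mathbb R^N$,*

$$\big\|w\mapsto Dh_w(x)v\big\|_{C^j(B_M^m)}\le C_{m,j}\max\{|Dh_w(x)v|:w\text{ an }M\text{-word},\ |w|\le m_0\}.$$

**Proof of the theorem.** All words in this proof are $M$-words, and $u$ has length $L$.

*Step 1: derivatives in a remote block tend to zero.* For $x\in R_M$, consider the functions $u\mapsto h_{uw}(x)$ on $B_M^L$. By hypothesis, their derivatives of each order are bounded uniformly in $x$ and $w$. Their oscillation is at most $\eta_M(|w|)$. Both facts hold first for $x\in X(K_M)$, and then on $R_M$ by continuity.

By the Arzelà–Ascoli theorem these functions, after subtraction of constants, form a relatively compact subset of $C^\infty(B_M^L)$. Every limit point as $|w|\to\infty$ is constant. Hence, for each multi-index $\beta\ne0$,

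$$\sup_{x\in R_M,\ u\in B_M^L,\ |w|\ge m}|\partial_u^\beta h_{uw}(x)|\longrightarrow0\qquad(m\to\infty). \tag{4.1}$$

*Step 2: a compact space of columns.* Regard $\mathcal E=\prod_{m\ge0}C^\infty(B_M^m)$ as a Fréchet space of functions $\varphi$ on words. Take $m_0$ from Lemma 4.2 with $R=R_M$, and put

$$[\varphi]=\max_{|w|\le m_0}|\varphi(w)|,\qquad (S_a\varphi)(w)=\varphi(aw).$$

Let $\mathcal Z\subset R_M\times\mathcal E$ be the closure of the set of pairs

$$\big(X(p),\ s\,\mathcal H(p)[\,\cdot\,,i]\big),\qquad p\in K_M,\quad s\in\mathbb R,\quad i\text{ any coordinate}.$$

The following properties hold for these pairs and pass to the closure.

**(a)** If $(x,\varphi)\in\mathcal Z$, then $(x,s\varphi)$ and $(F_a(x),S_a\varphi)$ belong to $\mathcal Z$, for all $s\in\mathbb R$ and all words $a$.

**(b)** We have $\|\varphi\|_{C^j(B_M^m)}\le C_{m,j}[\varphi]$, by (3.1) and Lemma 4.2.

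**(c)** By (3.2) at the past $pu$, with column $i+L$,

$$\Delta(x,u)\,\varphi(uw)=\partial_Ih_{uw}(x)\;\operatorname{adj}\big(\partial_IG(x,u)\big)\;\big(\varphi(uw^l)\big)_{l=1}^d. \tag{4.2}$$

By (b) and the Arzelà–Ascoli theorem, the set $\mathcal Z_1=\{(x,\varphi)\in\mathcal Z:[\varphi]\le1\}$ is compact.

*Step 3: division at a single point.* Fix $(x,\varphi)\in\mathcal Z_1$ and $u^0\in B_M^L$. By (3.3) and analyticity, some derivative $\partial_u^\beta\Delta(x,u^0)$ is nonzero. Choose $\beta$ of least order, possibly $\beta=0$, and apply $\partial_u^\beta$ to (4.2) at $u^0$.

On the left, only the term $\partial_u^\beta\Delta(x,u^0)\,\varphi(u^0w)$ survives. On the right we get finitely many terms. Each is a $u$-derivative of $h_{uw}(x)$ of positive order, multiplied by a number independent of $w$. By (4.1),

$$\sup_{|w|\ge m}|\varphi(u^0w)|\longrightarrow0\qquad(m\to\infty).$$

*Step 4: a uniform rate.* For each $(x,\varphi,u^0)\in\mathcal Z_1\times B_M^L$, Step 3 gives an $m$ with

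$$\max_{|w|=m}[S_{u^0w}\varphi]<\tfrac12 .$$

For fixed $m$ this is an open condition. By compactness, finitely many values of $m$ suffice. Let $T$ be $L$ plus the largest of them.

By homogeneity, for every $(x,\varphi)\in\mathcal Z$, each word of length at least $T$ has a nonempty prefix $a$ with $|a|\le T$ and $[S_a\varphi]\le[\varphi]/2$. (If $[\varphi]=0$, then $\varphi=0$ by (b).) Property (a) allows us to remove such prefixes repeatedly, and (b) bounds what is left. Thus

$$|\varphi(w)|\le C\,2^{-|w|/T}[\varphi].$$

Finally, take $\varphi=\mathcal H(p)[\,\cdot\,,i]$ with $\operatorname{lag}(i)=0$. Since $R_M$ is compact, $[\varphi]$ is bounded uniformly in $p\in K_M$. This gives (2.1) with $\lambda=2^{-1/T}$. ∎

### 4.2 Analytic filters with differentiable realizations

If the filter itself is analytic, very little is needed from the realization.

**Theorem 4.3 (Finite dimension implies exponential memory).** *Let $H$ have the FMP and let $U$ be analytic on $\ell^\infty_-(\mathbb R^n)$. If $H$ has a differentiable realization in some $\mathbb R^N$, then $H$ has exponential memory.*

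The realization may be unbounded and need not have the ESP. The proof, in Appendix 7.3, divides by $\Delta$ using the maximum principle.

## 5. The Volterra series of reservoir filters with exponential memory

**Theorem 5.1 (Exponential memory implies absolute convergence).** *Let $F$ and $h$ be analytic, let $F$ have the bounded ESP, and let $H$ have exponential memory. Then condition (ii) of Theorem 1.1 holds.*

We cannot simply run the system on complex inputs. Exponential memory is assumed only for the output, so a hidden component of the state may leave the domain of holomorphy of $F$. Instead, we periodically replace the accumulated perturbation by a perturbation of a recent input block that has the same effect on future outputs. This is possible where $\Delta\ne0$. We reach the zeros of $\Delta$ by averaging over a complex circle that avoids them.

**Lemma 5.2.** *For a bounded analytic realization satisfying (3.3), there are $c,r_0>0$ and $\kappa\ge1$ with the following property. For all $x\in R_M$, $u\in B_M^L$, and $0<r\le r_0$, there is a vector $e$ with $\|e\|\le r/2$ such that*

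$$|\Delta(x,u+\zeta e)|\ge c\,r^\kappa\qquad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|=1.$$

**Proof.** Fix $(x_0,u_0)$ and a unit vector $e_0$ for which $t\mapsto\Delta(x_0,u_0+te_0)$ is not identically zero. We apply the Weierstrass preparation theorem. For $(x,u)$ near $(x_0,u_0)$ and small complex $t$, it writes $\Delta(x,u+te_0)$ as a monic polynomial in $t$ of fixed degree $\kappa_0$, times a function bounded away from zero.

Some $t_0\in[0,r/2]$ is at distance at least $r/(4\kappa_0+4)$ from the moduli of all the roots. Then $e=t_0e_0$ works locally. A finite cover of $R_M\times B_M^L$ gives uniform constants. ∎

Given a positive radius $\varrho_l$ for each variable, write

$$\Big\|\sum_\beta c_\beta v^\beta\Big\|_*=\sum_\beta|c_\beta|\varrho^\beta .$$

This norm is submultiplicative. We also need the following consequence of the Cauchy estimates.

**(W)** If $f$ is holomorphic and bounded by $C$ on a polydisc in $J$ variables, and all radii are divided by $2J$, then $\|f\|_*\le C(1-\frac1{2J})^{-J}\le2C$. If $f$ also depends on finitely many further variables, to which we give a sufficiently small radius, then $\|f\|_*\le4C$.

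**Proof of Theorem 5.1.**

*Step 1: the scales and the induction.* Suppose that $\eta_{M+1}(m)\le C\lambda^m$. With $\theta$ from Lemma 2.3 and $\kappa$ from Lemma 5.2, put

$$\nu=\lambda^\theta,\qquad \epsilon=\frac{\log(1/\nu)}{2\kappa+2}.$$

For a large integer $k\ge L$, put

$$\tau=e^{-\epsilon k},\qquad J=n(k+L),\qquad r=\frac{\tau}{8J},\qquad \rho=\frac{\nu^k}{2J},\qquad \delta=\frac{\nu^k}{\tau}.$$

Our choice of $\epsilon$ ensures that

$$r^{-2\kappa}\delta\to0\qquad(k\to\infty). \tag{5.1}$$

In particular $\rho\le\nu^k\le r/4$ for large $k$. Below, $C$ denotes constants independent of $k$, of the inputs, and of the stage of the induction. We fix one large $k$ and prove the following for $m=0,k,2k,\dots$, with a single constant $C_0$.

> **(P$_m$)** Let $p\in K_M$ and let $y$ be an $M$-word of length $L+m$. Let $s$ be a perturbation of any given finite set of coordinates of $p$. Then the Taylor series of $(s,v)\mapsto H((p+s)(y+v))$ satisfies $\|\cdot\|_*\le C_0$. Here the first $L$ letters of $v$ have radius $r$, the other letters have radius $\rho$, and $s$ has some positive radius that may depend on all the data.

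For $m=0$ this follows from (W). Indeed, $(x,u)\mapsto h_u(x)$ is holomorphic and bounded on a fixed complex neighborhood of $R_M\times B_M^L$. This determines $C_0$.

Assume (P$_m$). Write a word of length $L+m+k$ as $auw$, with $|a|=k$, $|u|=L$, and $|w|=m$. Define

$$f(s,\alpha,\xi,\omega)=H\big((p+s)(a+\alpha)(u+\xi)(w+\omega)\big),$$

$$g(s,\alpha,\xi)=G\big(F_{a+\alpha}(X(p+s)),\,u+\xi\big).$$

Split $\alpha=(\alpha',\alpha'')$, where $\alpha'$ consists of the first $L$ letters. We must show that $\|f\|_*\le C_0$ when $\alpha'$ has radius $r$ and $\alpha'',\xi,\omega$ have radius $\rho$.

*Step 2: the earlier perturbations barely change $g$.* By Lemma 2.1(iii), $g(0,\alpha,\xi)$ is holomorphic and bounded by $C$ for $\|\alpha\|,\|\xi\|<\tau$. For real $\alpha'$ and $\xi$ in this range, exponential memory gives

$$\|g(0,(\alpha',0),\xi)-g(0,0,\xi)\|\le C\lambda^k .$$

By Lemma 2.3, this difference is at most $C\nu^k$ for complex $\|\alpha'\|,\|\xi\|\le\tau/4$. By the Schwarz lemma, moving $\alpha''$ from zero to a point of norm at most $\nu^k$ changes $g$ by at most $C\nu^k/\tau$. Therefore

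$$\|g(s,\alpha,\xi)-g(0,0,\xi)\|\le C\delta\qquad\text{if }\|\alpha'\|,\|\xi\|\le\tau/4,\quad\|\alpha''\|\le\nu^k. \tag{5.2}$$

This holds first for $s=0$. It then holds for small complex $s$, with $C$ doubled, because $g$ is holomorphic near this compact set.

*Step 3: transferring the perturbations to the block $u$.* Take $e$ from Lemma 5.2 for the state $X(pa)$, the block $u$, and the radius $r$. Let

$$|\zeta|=1,\qquad\|\alpha'\|\le\tau/4,\qquad\|\alpha''\|,\|\xi\|\le\nu^k,\qquad s\text{ small}.$$

We look for a vector $\psi$, supported on the coordinates $I$, such that

$$g(0,0,\zeta e+\xi+\psi)=g(s,\alpha,\zeta e+\xi). \tag{5.3}$$

The map $g(0,0,\cdot)=G(X(pa),u+\cdot)$ has first and second derivatives bounded by $C$. By Lemma 5.2, the matrix $A=\partial_Ig(0,0,\zeta e)$ satisfies $\|A^{-1}\|\le Cr^{-\kappa}$. Consider

$$\Psi(\psi)=\psi-A^{-1}\big(g(0,0,\zeta e+\xi+\psi)-g(s,\alpha,\zeta e+\xi)\big).$$

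By (5.2), $\|\Psi(0)\|\le b/2$ with $b=Cr^{-\kappa}\delta$. On the ball $\|\psi\|\le b$ we have $\|D\Psi\|\le Cr^{-\kappa}(\nu^k+b)$. By (5.1), for large $k$ this is at most $1/2$, and also $b\le r/16$.

So $\Psi$ is a contraction of that ball. Its fixed point $\psi_\zeta(s,\alpha,\xi)$ solves (5.3). It is holomorphic in $(s,\alpha,\xi)$, jointly continuous with $\zeta$, bounded by $r/16$, and zero when $(s,\alpha)=0$.

*Step 4: an averaging formula.* We claim that, near the origin,

$$f(s,\alpha,\xi,\omega)=\int_{|\zeta|=1}f\big(0,0,\zeta e+\xi+\psi_\zeta(s,\alpha,\xi),\omega\big)\,\frac{|d\zeta|}{2\pi}. \tag{5.4}$$

Apply (P$_m$) to the past $pa$ and the word $uw$, with $(s,\alpha)$ as the perturbation of the past. It shows that $f$ is holomorphic for small $(s,\alpha)$, $\|\xi\|<r$, and $\|\omega\|<\rho$.

At real points, the Jacobian of $(g,f)$ in the variables $(s,\alpha,\xi)$ is a submatrix of a Jacobian Hankel matrix. Its minors of order $d+1$ therefore vanish. By the identity theorem they vanish on the whole domain.

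Near $(0,0,\zeta e)$, the $d$ components of $g$ have independent differentials and can be completed to holomorphic coordinates. In these coordinates the vanishing of the minors says that $f$ depends only on $g$ and $\omega$. Hence (5.3) gives

$$f(s,\alpha,\zeta e+\xi,\omega)=f\big(0,0,\zeta e+\xi+\psi_\zeta(s,\alpha,\xi),\omega\big)$$

for small $(s,\alpha,\xi)$. By compactness of the circle, one neighborhood serves for all $\zeta$. The left side is holomorphic in $\zeta$ on a neighborhood of the closed unit disc, so the mean value property gives (5.4).

*Step 5: closing the induction.* Give $\alpha'$ radius $r$, give $\alpha''$ and $\xi$ radius $\rho$, and give $s$ a small radius. By (W), each component of $\psi_\zeta$ satisfies $\|\cdot\|_*\le r/4$. Each component of $\zeta e+\xi+\psi_\zeta$ then satisfies

$$\|\cdot\|_*\le r/2+\rho+r/4\le r .$$

By (P$_m$), the series $f(0,0,\cdot,\cdot)$ has norm at most $C_0$ for the radii $(r,\rho)$. By submultiplicativity, every integrand in (5.4) has norm at most $C_0$. So does their average. This is (P$_{m+k}$), with the same constant.

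Since $\rho\le r$, letting $m\to\infty$ gives (1.2). For finitely supported $v$, (1.3) follows from the identity theorem. For general $v$ we truncate and pass to the limit, using the FMP on the left and (1.2) on the right. ∎

**Proof of Theorem 1.1.** By Lemma 2.1(i), $H$ has the FMP. Theorem 5.1 gives (i)⇒(ii). Applying (ii) at every $T_tz$ expands $U(z+v)-U(z)$ in continuous homogeneous polynomials of norm at most $C_0\rho^{-j}$, which gives (iii). Clearly (iii)⇒(iv). Lemma 2.2 gives (iv)⇒(v), and Theorem 4.1 gives (v)⇒(i). ∎

**Remark 5.3.** The proof of Theorem 5.1 needs the ESP to exclude exponential instability of hidden states, through Lemma 2.1. We do not know whether the theorem holds for every bounded analytic realization.

Finite Volterra series approximate every fading memory filter [4, 7]. For the systems considered here, we can now say exactly when they do so at a geometric rate.

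**Corollary 5.4 (Geometric approximation by finite Volterra series).** *Under the hypotheses of Theorem 1.1, conditions (i)–(v) are also equivalent to the following. For each $M$ there are $C>0$, $\lambda\in(0,1)$, and polynomials $V_m$ of degree at most $m$ in the last $m$ inputs, such that $\sup_{K_M}|H-V_m|\le C\lambda^m$.*

**Proof.** Such polynomials give $\eta_M(m)\le2C\lambda^m$, which is (i).

Conversely, set all but the last $l$ inputs to zero. This changes $H$ by at most $\eta_M(l)$. By (ii), the resulting function of $nl$ variables is holomorphic and bounded on a product of Bernstein ellipses around $[-M,M]$. The bound and the parameter $\chi>1$ of the ellipses do not depend on $l$.

Its Chebyshev coefficients are therefore at most $C2^{nl}\chi^{-|\beta|}$. Those of total degree greater than $m$ sum to at most

$$C\chi^{-m/2}\big(2/(1-\chi^{-1/2})\big)^{nl}.$$

Take $l=\lfloor cm\rfloor$ with $c>0$ small. ∎

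## 6. The spectral condition and the sharpness of the hypotheses

Let $z$ be a bounded input with state solution $x$. Define an operator on $\ell^\infty_-(\mathbb R^N)$ by

$$(A_zv)_t=D_xF(x_{t-1},z_t)\,v_{t-1}.$$

Its counterpart on weighted spaces appears in [7, Section 5.1]. For the state filter $U^F:z\mapsto x$, controllability of the linearization at a single input makes its spectral radius an exact criterion.

**Corollary 6.1 (Spectral characterization).** *Let $F$ be analytic with the bounded ESP. Suppose that the vectors $\partial_iX(p^*)$ span $\mathbb R^N$ for one input $p^*$. Then $U^F$ is of class $C^\infty$ in the supremum norm if and only if $A_z$ has spectral radius less than one for every bounded $z$.*

**Proof.** We have $\|A_z^m\|\le\gamma_m$ on $K_M$, with equality when the shifts of $z$ are dense in $K_M$. So the spectral condition is equivalent to exponential decay of $\gamma_m$ for every $M$. This decay implies (2.1) for each component of $X$, and Theorem 1.1 gives smoothness.

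Conversely, let $U^F$ be smooth. Choose a set $I$ of $N$ coordinates with $\det\partial_IX(p^*)\ne0$. The proof of Lemma 3.1 gives $L$ such that $\Delta(x,u)=\det\partial_IF_u(x)$ satisfies (3.3). By the chain rule,

$$\Delta(x,u)\,DF_w(F_u(x))=\partial_IF_{uw}(x)\;\operatorname{adj}\big(\partial_IF_u(x)\big).$$

By Lemma 2.2, Steps 1 and 3 of the proof of Theorem 4.1 apply to this identity. They give

$$\max_{w\in B_M^m}\|DF_w(x')\|\to0\qquad(m\to\infty)$$

for each $x'=F_u(x)$ with $x\in R_M$ and $u\in B_M^L$. Every point of $R_M=X(K_M)$ has this form. The compactness argument of Step 4, now on $R_M$, shows that $\gamma_m$ decays exponentially. ∎

The examples use the sigmoid $\sigma(x)=x/\sqrt{1+x^2}$ of [7, Section 5.2], at its critical gain.

**Proposition 6.2 (Differentiable filters with long memory).** *Let $b:\mathbb R\to[0,\infty)$ be smooth, with $b(0)=0<b(1)$. The reservoir $F(x,z)=\sigma(x+b(z))$ has the bounded ESP, and its response to a unit impulse at lag $k$ is*

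$$\big(b(1)^{-2}+k+1\big)^{-1/2}.$$

**(i)** *If $r\ge1$ and $q>3r^2$ are integers and $b(z)=z^{2q}$, then $F$ is analytic and $U^F$ is of class $C^r$.*

**(ii)** *If $b(z)=e^{-1/z^2}$, then both $F$ and $U^F$ are of class $C^\infty$.*

The proof is in Appendix 7.4. By (i), no fixed finite order of differentiability can replace $C^\infty$ in Theorem 1.1. The same holds for Corollary 6.1, since $D_xF(0,0)=1$ and $b'(1)\ne0$.

By (ii), analyticity cannot be weakened to smoothness, either for the reservoir in Theorem 4.1 or for the filter in Theorem 4.3. Finite dimension is also essential: the linear functional $\sum_{k\ge0}(k+1)^{-2}z_{-k}$ has an analytic filter and the FMP, but not exponential memory.

## 7. Appendices

### 7.1 Proof of Lemma 2.1

**(i)** Let $z^l\to z$ in $K_M$. The corresponding solutions are uniformly bounded, and each of their coordinatewise limit points is a bounded solution for $z$. Uniqueness gives $X(z^l)\to X(z)$.

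**(ii)** The sequence $\gamma_m$ is submultiplicative, so $\Lambda=\lim\gamma_m^{1/m}$ exists. Suppose that $\Lambda>1$, and choose $\mu$ with $\sqrt\Lambda<\mu<\Lambda$. Then

$$S=\sum_{l\ge0}\gamma_l\mu^{-2(l+1)}<\infty .$$

Since $\gamma_m\mu^{-m}\to\infty$, there are infinitely many $m$ such that

$$\gamma_j\le\gamma_m\mu^{j-m}\qquad(0\le j\le m).$$

For such an $m$, choose $x\in R_M$, $w\in B_M^m$, and a unit vector $v$ with $\|DF_w(x)v\|=\gamma_m$. Perturb the initial state by $cv/\gamma_m$, and let $e_j$ be the deviation after $j$ steps. The nonlinear error in one step is at most $C\|e_j\|^2$ as long as $\|e_j\|\le1$. Fix $0<c\le1/2$ with $8CSc\le1$.

We show by induction that $\|e_j\|\le2c\mu^{j-m}$. The linear part of $e_j$ is at most $c\mu^{j-m}$. By variation of constants, the remainder is at most

$$\sum_{l<j}\gamma_{j-1-l}\,4Cc^2\mu^{2(l-m)}\le4CSc^2\mu^{2(j-m)}\le\tfrac c2\,\mu^{j-m}.$$

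This closes the induction, and also gives $\|e_m\|\ge c/2$.

Relabel time $m$ as time zero and let $m\to\infty$ along a diagonal subsequence. We obtain two bounded solutions for one input in $K_M$ that differ by at least $c/2$ at time zero. This contradicts the ESP.

**(iii)** The map $F$ is holomorphic on a complex neighborhood of $R_M\times B_M$. By (ii), for large $k$ we have $\gamma_j\le e^{\epsilon k/8}$ for all $j\le k$. While the deviations are at most $e^{-\epsilon k/2}$, each step adds to the linearized evolution a term of size

$$C(\|e_j\|^2+\|\alpha\|)\le2Ce^{-\epsilon k}.$$

Since $e_0=0$, the next deviation is at most $2Cke^{-7\epsilon k/8}$, which is below $e^{-\epsilon k/2}$ for large $k$. ∎

### 7.2 Proof of Lemma 4.2

We use two classical theorems.

- **Frisch [6].** The ring $\mathcal O(Q)$ of germs of holomorphic functions near a compact cube $Q\subset\mathbb R^N\subset\mathbb C^N$ is Noetherian.
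- **Cartan's closure of modules theorem [8, Chapter II].** Let $\mathcal M$ be a submodule of $\mathcal O_x^N$. If holomorphic maps whose germs at $x$ lie in $\mathcal M$ converge uniformly on a neighborhood of $x$, then the germ of the limit lies in $\mathcal M$.

Take a cube $Q\supset R$. By the first theorem, the submodule of $\mathcal O(Q)^N$ generated by the rows $Dh_w$, over all $M$-words $w$, is generated by finitely many of them. Let $m_0$ bound the lengths of the corresponding words, and write $|v|_x$ for the maximum in the statement.

Fix $m$. Choose complex neighborhoods $\Omega$ of $Q$ and $\Omega'$ of $B_M^m$ such that $(x,w)\mapsto Dh_w(x)$ is holomorphic and bounded on $\Omega\times\Omega'$. Let $Y$ be the space of rows of bounded holomorphic functions on $\Omega$ whose germ at each $x\in Q$ lies in the module spanned by the chosen generators. By the second theorem, $Y$ is a Banach space in the supremum norm.

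Each $f\in Y$ is locally a holomorphic combination of the generators. By compactness of $Q$, it satisfies $|f(x)v|\le C_f|v|_x$ on $Q$. Apply the uniform boundedness principle to the functionals $f\mapsto f(x)v$, with $x\in Q$ and $|v|_x\le1$. This gives

$$|f(x)v|\le C\|f\|_Y\,|v|_x\qquad(f\in Y,\ x\in Q,\ v\in\mathbb R^N).$$

The map $w\mapsto Dh_w$ is holomorphic with values in the bounded holomorphic rows on $\Omega$. It sends $B_M^m$ into the closed subspace $Y$. Its derivatives of each order therefore also belong to $Y$, and are bounded on $B_M^m$. Applying the last inequality to them proves the lemma. ∎

### 7.3 Proof of Theorem 4.3

Take $\tau\le1$ from Lemma 2.2(ii) and put $\rho=\tau/8$. All perturbations $v$ below are complex and finitely supported, and $H(z+v)$ denotes the sum of the Taylor series at $z\in K_M$. The first derivatives of $H(z+v)$ are uniformly bounded for $\|v\|\le\rho$. Identity (3.2) extends to such perturbations of the past by analytic continuation.

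Let $P_kv$ retain the last $k$ entries of $v$ and set the others to zero. The function

$$v\mapsto H(z+v)-H(z+P_kv)$$

is uniformly bounded, and is at most $\eta_{M+1}(k)$ at real points. Lemma 2.3 and the Cauchy estimates give numbers $\epsilon_k\downarrow0$ such that, for $k\ge L$, $z\in K_M$, and $\|v\|\le\rho$,

$$|\partial_iH(z+v)|\le\epsilon_k\quad\text{if }\operatorname{lag}(i)\ge k,\qquad|\Delta(z+v)-\Delta(z+P_kv)|\le\epsilon_k. \tag{7.1}$$

The same argument, applied to $H(z+v)-H(z'+v)$, shows that $\Delta(z+v)$ is continuous in $z\in K_M$, uniformly in $\|v\|\le\rho$.

By Lemma 3.1 and the identity theorem, the germ of $\Delta$ in the last $L$ entries is nonzero at every $z\in K_M$. So there is a vector $e_z$ supported on those entries, with $\|e_z\|\le\rho$, such that $\Delta(z+\zeta e_z)\ne0$ for $|\zeta|=1$. By continuity and compactness of $K_M$, these vectors can be chosen so that

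$$|\Delta(z+\zeta e_z)|\ge2c\qquad(z\in K_M,\ |\zeta|=1)$$

for one $c>0$. Take $k\ge L$ with $\epsilon_k\le c$.

Define

$$S(m)=\sup\big\{|\mathcal H(p+v)[w,i]| : p\in K_M,\ \|v\|\le\rho,\ w\in B_M^m,\ \operatorname{lag}(i)<L\big\}.$$

These numbers are uniformly bounded. To estimate $S(m+k)$, write the word as $aw$ with $|a|=k$, and put $z=pa$. Let $v_\zeta$ be $v$ followed by $k$ zeros, plus $\zeta e_z$. The two parts have disjoint supports, so $\|v_\zeta\|\le\rho$ for $|\zeta|\le1$.

The entry to be estimated is the value at zero of the holomorphic function

$$\phi(\zeta)=\mathcal H(z+v_\zeta)[w,i+k].$$

On the unit circle, (7.1) gives $|\Delta(z+v_\zeta)|\ge c$. The three factors on the right of (3.2) have entries bounded by $S(m)$, by a constant, and by $\epsilon_k$, respectively. The maximum principle yields

$$S(m+k)\le C\epsilon_k\,S(m),$$

with $C$ independent of $k$ and $m$. Choose $k$ so that also $C\epsilon_k\le1/2$. Then $S(m)$ decays exponentially, which gives (2.1). ∎

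### 7.4 Proof of Proposition 6.2

Let $\Sigma$ be the closed sector $|\arg x|\le\pi/8$. It is closed under addition, and $\sigma(\Sigma)\subset\Sigma$. On $\Sigma\cup\mathbb R$,

$$|\sigma'(x)|=|1+x^2|^{-3/2}\le(1+|x|^2/2)^{-3/2}.$$

Consider two points at distance $l$, both in $\Sigma$ or both in $\mathbb R$. Their images are at distance at most

$$\int_{-l/2}^{l/2}(1+t^2/2)^{-3/2}\,dt=\big(l^{-2}+\tfrac18\big)^{-1/2}.$$

Hence two trajectories of $x_t=\sigma(x_{t-1}+u_t)$, with all data in $\Sigma$ or all data in $\mathbb R$, are within $\sqrt{8/m}$ after $m$ common inputs. This gives the bounded ESP. The impulse response follows from $\sigma(x)^{-2}=x^{-2}+1$.

Let $\Gamma_m(u)$ be the state reached from zero under the last $m$ entries of $u$, and put $E_m=\Gamma_{2m}-\Gamma_m$. Then $|E_m|\le\sqrt{8/m}$ when all $u_t\in\Sigma$.

For large $m$ we have $|\sigma'|\le1+C/m$ within distance $1/m$ of $\Sigma$. So perturbing each $u_t$ by at most $m^{-3}$ moves the states by $O(m^{-2})$ during $2m$ steps. It follows that $E_m$ is holomorphic and $O(m^{-1/2})$ on the polydisc with radii $(u_t+m^{-3})/4$ around any nonnegative $u$. The Cauchy estimates give

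$$|D^jE_m(u)(v^1,\dots,v^j)|\le C_j\,m^{-1/2}\prod_{l=1}^j\sup_t\frac{|v^l_t|}{u_t+m^{-3}} .$$

Suppose that, for some $\epsilon\in(0,1)$, we have $|b^{(j)}|\le Cb^{1-\epsilon}$ on $[-M,M]$ for $1\le j\le r$. Then $|b^{(j)}|/(b+m^{-3})\le Cm^{3\epsilon}$. By the chain rule, the derivatives of order at most $r$ of $z\mapsto E_m((b(z_t))_t)$ have operator norm $O(m^{3r\epsilon-1/2})$ on $K_M$. The associated finite-memory filters are smooth and satisfy the same bounds.

If $6r\epsilon<1$, the telescoping sum over $m=1,2,4,\dots$ therefore converges in $C^r$ on every ball, and $U^F$ is of class $C^r$. For $b(z)=z^{2q}$ we may take $\epsilon=r/(2q)$, which proves (i). For $b(z)=e^{-1/z^2}$ we may take any $r$ and any $\epsilon\in(0,1)$, which proves (ii). ∎
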